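# An index for the solvability and complexity of the split nonconvex variational inequality problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which split variational inequality problems over uniformly prox-regular sets can be solved by iteration, and at what cost. The spaces are separable Hilbert spaces, the first of infinite dimension. A class of problems is specified by the linear operator $A\ne0$, operator-valued monotonicity moduli, a Lipschitz bound, and bounds at a solution. To each class we attach an index $k\in\{0,1,\dots,\infty\}$. Using values of the mappings and approximate projections, we obtain global linear convergence if $k=0$. If $1\le k<\infty$, we obtain strong convergence, and an $\varepsilon$-solution after $O(\varepsilon^{-k})$ queries.

Suppose that $A$ has closed range, the Lipschitz bound is large enough, and the bounds at the solution avoid an exceptional null set. Then the exponent $k$ is optimal when $A$ is injective or has infinite-dimensional kernel and range, and optimal to within one otherwise. Under the same assumptions, if $k=\infty$, no Borel method converges, even weakly, on all uniquely solvable problems of the class. For scalar moduli and closed range, we characterize the existence of a convergent method with no exceptional values, for every Lipschitz bound exceeding the moduli.

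**2010 MSC:** Primary 47J20, 65K15; Secondary 49J52, 68Q17, 03E15

**Keywords:** Split nonconvex variational inequality problem; Uniform prox-regularity; Oracle complexity; Morse index; Borel methods

## Introduction

The split variational inequality problem of Censor et al. [1] asks for a solution of a variational inequality for $f$ on $C\subseteq H_1$ whose image under a bounded linear operator $A$ solves a variational inequality for $g$ on $Q\subseteq H_2$. Following work on single inequalities [3,4], Kazmi [2] replaced the convex sets $C,Q$ by uniformly prox-regular sets, with radii $r,s$. For this *split nonconvex variational inequality problem* (SNVIP) he gave a convergence theorem for a projection method. He assumed that $f,g$ are strongly monotone and Lipschitz continuous and that $A(C)\subseteq Q$. His proof makes the first projection step a contraction, so the first inequality locates the solution by itself. This leaves open which SNVIPs can be solved iteratively, and whether the two inequalities can help each other.

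In this paper, we show that both questions are governed by one number. Let $f,g$ be monotone with operator moduli $M_1,M_2$, and let a solution satisfy $\|f(x^*)\|\le m_1r$ and $\|g(Ax^*)\|\le m_2s$. Let $k$ be the least Morse index, with zero directions counted, of

$$S_t=M_1-m_1I+tA^*(M_2-m_2I)A,\qquad t\ge0 .$$

- If $k=0$, a projection method converges linearly from every starting point (Theorem 1). This can happen when neither inequality can be solved alone.
- If $1\le k<\infty$, a strongly convergent method finds an $\varepsilon$-solution with $O(\varepsilon^{-k})$ queries (Theorem 2). Every method, randomized or not, needs $\Omega(\varepsilon^{-k})$ queries if $A$ is injective or has infinite-dimensional kernel and range. For other $A$ we lose one in the exponent (Theorem 3).
- If $k=\infty$, every Borel method fails almost surely on some problem with exactly one solution, even if it may use iterated limits (Theorem 4).

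The positive results use approximate nearest points of arbitrary points. The negative results assume that $\dim H_1=\infty$, that $A\neq0$ has closed range, that the Lipschitz bound is large enough, and that $(m_1,m_2)$ avoids an exceptional null set. For the moduli $\alpha I,\sigma I$ of [2], Theorem 5 removes the exceptional set and allows any Lipschitz bound above $\max\{\alpha,\sigma\}$. It says that *a convergent method exists if and only if $m_1<\alpha$, or $m_2<\sigma$ and $\dim\ker A<\infty$.*

Several ingredients have precedents. Strong monotonicity is used to offset hypomonotonicity by Dao and Phan [5], and with matrix moduli by Evens et al. [6]. These papers give sufficient conditions for resolvent methods and are the closest to Theorem 1. Barber and Ha [7] compare strong convexity with curvature times gradient norm. Searching a grid in the negative directions is familiar from indefinite quadratic programming [8], and hiding a solution in a small ball is a standard device [9].

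Lemma 3 below is Yuan's lemma [10] when $j=1$. It is a real relative of a theorem of Li and Sze [11], and we claim no priority for it. Theorem 4 uses Becker's inseparability theorem [12, Exercise 35.2]; obstructions to computation by iterated limits are studied in [13,14]. To our knowledge, the classification by $k$ and the lower bounds for SNVIP are new.

We first recall the tools that we need. Write $d_C$ for the distance to a nonempty closed set $C$. The *proximal normal cone* $N_C(u)$ at $u\in C$ consists of the $\zeta$ for which there is $c\ge0$ with $\langle\zeta,x-u\rangle\le c\|x-u\|^2$ for all $x\in C$.

**Definition 1.** The set $C$ is *$r$-prox-regular* if

$$\langle\zeta,x-u\rangle\le\frac{\|\zeta\|}{2r}\|x-u\|^2,\qquad\forall x,u\in C,\ \zeta\in N_C(u).\tag{1}$$

For such a set, every $w$ with $d_C(w)<r$ has a unique nearest point $u=P_C(w)$, and $w-u\in N_C(u)$; see [15]. A sphere of radius $r$ is $r$-prox-regular, and its normal cones are the radial lines.

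**Lemma 1.** Let $G$ map a subset of a Hilbert space $H$ into $H$, and let $K>0$. If

$$\|G(x)-G(x')\|^2\le2K\langle G(x)-G(x'),x-x'\rangle$$

on that subset, then $G$ has a monotone $2K$-Lipschitz extension to $H$. In particular, every strongly monotone Lipschitz mapping on a subset has a monotone Lipschitz extension.

*Proof.* The inequality says that $G-KI$ is $K$-Lipschitz. By the Kirszbraun–Valentine theorem [16], this mapping extends to $H$ with the same constant. □

## Split nonconvex variational inequality problem and its index

From now on, $H_1,H_2$ are real separable Hilbert spaces, $\dim H_1=\infty$, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $r,s\in(0,\infty)$. The SNVIP is to find $x^*\in C$ with $y^*=Ax^*\in Q$ such that

$$\langle f(x^*),x-x^*\rangle+\frac{\|f(x^*)\|}{2r}\|x-x^*\|^2\ge0,\qquad\forall x\in C,\tag{2a}$$

$$\langle g(y^*),y-y^*\rangle+\frac{\|g(y^*)\|}{2s}\|y-y^*\|^2\ge0,\qquad\forall y\in Q.\tag{2b}$$

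For prox-regular sets, (1) shows that this is equivalent to $-f(x^*)\in N_C(x^*)$ and $-g(y^*)\in N_Q(y^*)$.

We call $f$ *$M$-monotone* if $f-M$ is monotone. Thus $\alpha$-strong monotonicity is the case $M=\alpha I$.

**Definition 2.** Fix bounded self-adjoint operators $M_i\succeq0$ on $H_i$ and numbers $m_1,m_2,L,R>0$. The class $\mathcal P$ consists of the problems $(f,g,C,Q)$ such that

(H1) $C$ is $r$-prox-regular, $Q$ is $s$-prox-regular, and $f:H_1\to H_1$, $g:H_2\to H_2$ are $L$-Lipschitz and respectively $M_1$- and $M_2$-monotone;

(H2) some solution satisfies $\|x^*\|\le R$, $\|f(x^*)\|\le m_1r$ and $\|g(Ax^*)\|\le m_2s$.

Every solvable SNVIP with monotone Lipschitz mappings belongs to such a class.

**Definition 3.** A self-adjoint operator $S$ is *coercive* on a subspace if $\langle Sv,v\rangle\ge\mu\|v\|^2$ there for some $\mu>0$. Let $\operatorname{ind}S\in\{0,1,\dots,\infty\}$ be the least codimension of a closed subspace on which $S$ is coercive. The *index* of $\mathcal P$ is

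$$k=k(m_1,m_2)=\min_{t\ge0}\ \operatorname{ind}\big(M_1-m_1I+tA^*(M_2-m_2I)A\big).$$

The pair $(m_1,m_2)$ is *regular* if $k(m_1-\delta,m_2-\delta)=k(m_1,m_2)$ for some $\delta>0$.

The index is nondecreasing in both variables. Hence distinct irregular pairs on a line $m_2-m_1=\text{const}$ have distinct indices. Each such line therefore contains only countably many of them, and the irregular pairs form a null set.

**Definition 4.** A *method* knows $A$ and the parameters of $\mathcal P$. It may query values of $f$, $g$, $\Pi_C$ and $\Pi_Q$. Here $\Pi_C(w,\eta)$, for $\eta>0$, is a point $u\in C$ with

$$\|w-u\|^2\le d_C(w)^2+\eta^2,$$

equal to $P_C(w)$ when $d_C(w)<r$; and $\Pi_Q$ is defined likewise. The queries and iterates of a method are Borel functions of the earlier answers and a random seed.

An *$\varepsilon$-solution* is a pair $(u,y)\in C\times Q$ with

$$\|Au-y\|\le\varepsilon,\qquad\operatorname{dist}(0,f(u)+N_C(u))\le\varepsilon,\qquad\operatorname{dist}(0,g(y)+N_Q(y))\le\varepsilon .$$

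Suppose that $k<\infty$. Some $S_t$ is coercive on $V^\perp$ for a subspace $V$ of dimension $k$, so $S_t+\kappa P_V$ is coercive on $H_1$ for large $\kappa$. Coercivity survives small changes of the parameters. We may thus fix $t,\kappa,\mu>0$, $a_1>m_1$ and $a_2>m_2$ with

$$M_1-a_1I+tA^*(M_2-a_2I)A+\kappa P_V\succeq\mu I.\tag{3}$$

Put $\beta=(L+a_1)^2+t(L+a_2)^2\|A\|^2$ and $\theta=\mu/(1+\beta)$. For $z=(x,p,q)\in H_1\times H_1\times H_2$, use the Hilbert norm $\|z\|^2=\|x\|^2+\|p\|^2+t\|q\|^2$. The step size $\gamma$ and the factor $\vartheta<1$ below are supplied by Lemma 2.

**Algorithm 1.** Given $z=(x,p,q)$, a guess $\xi\in V$ and a tolerance $\eta>0$, compute

$$u=\Pi_C(p/a_1,\eta),\qquad y=\Pi_Q(q/a_2,\eta),\tag{4a}$$

$$d_1=f(x)-a_1x+p,\qquad d_2=g(Ax)-a_2Ax+q,\tag{4b}$$

$$z^+=z-\gamma\big(d_1+tA^*d_2+\kappa(P_Vx-\xi),\ \ u-x+\theta d_1,\ \ y-Ax+\theta d_2\big).\tag{4c}$$

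**Algorithm 2.** Identify $V$ with $\mathbb R^k$ and subdivide $[-R,R]^k$ dyadically, so that level $j$ has $2^{jk}$ cubes. Fix $n_0$ with $\vartheta^{n_0}\le1/8$, and give the cube of level $0$ the state $0$. For $j=1,2,\dots$ and each cube $B$ of level $j$:

1. Starting from the state of its parent $B'$, perform $n_0$ steps of Algorithm 1, with $\xi$ the center of $B$ and $\eta=2^{-j}$. Call the result $z_B=(x,p,q)$.
2. Compute $u_B=u$ and $y_B=y$ from $z_B$ by (4a), and evaluate $f(u)$ and $g(y)$.

Theorem 2 specifies which $u_B$ is returned at each level.

## Results

The letter $c$ denotes positive constants that depend only on the class and on the fixed parameters.

**Lemma 2.** Let $k<\infty$. There are $\gamma>0$ and $\vartheta\in(0,1)$ with the following property. For every problem in $\mathcal P$ and every solution with $\|f(x^*)\|\le m_1r$ and $\|g(Ax^*)\|\le m_2s$, put

$$z^*=\big(x^*,\ a_1x^*-f(x^*),\ a_2Ax^*-g(Ax^*)\big).$$

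Then Algorithm 1 satisfies

$$\|u-x^*\|+\|y-Ax^*\|\le c(\|z-z^*\|+\eta),\tag{5}$$

$$\|z^+-z^*\|^2\le\vartheta\|z-z^*\|^2+c\big(\|\xi-P_Vx^*\|^2+\eta^2\big).\tag{6}$$

*Proof.* Write $\Delta z=z-z^*=(\Delta x,\Delta p,\Delta q)$, $\Delta u=u-x^*$ and $\Delta y=y-Ax^*$. Expanding $\|p/a_1-u\|^2\le\|p/a_1-x^*\|^2+\eta^2$ gives

$$\langle p-a_1x^*,\Delta u\rangle\ge\tfrac{a_1}2(\|\Delta u\|^2-\eta^2).$$

By (2a), $\langle f(x^*),\Delta u\rangle\ge-\frac{m_1}2\|\Delta u\|^2$. Adding, and arguing likewise for $Q$, we obtain

$$\langle\Delta p,\Delta u\rangle\ge\tfrac{a_1-m_1}2\|\Delta u\|^2-\tfrac{a_1}2\eta^2,\qquad\langle\Delta q,\Delta y\rangle\ge\tfrac{a_2-m_2}2\|\Delta y\|^2-\tfrac{a_2}2\eta^2.\tag{7}$$

This implies (5).

Put $\Delta f=f(x)-f(x^*)$ and $\Delta g=g(Ax)-g(Ax^*)$. Then $d_1=\Delta f-a_1\Delta x+\Delta p$ and $d_2=\Delta g-a_2A\Delta x+\Delta q$. Write (4c) as $z^+=z-\gamma D$. The terms $\langle\Delta p,\Delta x\rangle$ and $t\langle\Delta q,A\Delta x\rangle$ cancel in $\langle D,\Delta z\rangle$, leaving

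$$\begin{aligned}\langle D,\Delta z\rangle={}&\langle\Delta f-a_1\Delta x,\Delta x\rangle+t\langle\Delta g-a_2A\Delta x,A\Delta x\rangle+\kappa\langle P_Vx-\xi,\Delta x\rangle\\&+\langle\Delta p,\Delta u\rangle+t\langle\Delta q,\Delta y\rangle\\&+\theta\big(\langle d_1,\Delta p\rangle+t\langle d_2,\Delta q\rangle\big).\end{aligned}$$

By (3), the first line is at least $\mu\|\Delta x\|^2-\kappa\|\xi-P_Vx^*\|\|\Delta x\|$. By (7), the second is at least $-c\eta^2$. By Young's inequality, the third is at least $\frac\theta2(\|\Delta p\|^2+t\|\Delta q\|^2-\beta\|\Delta x\|^2)$.

Let $e^2=\|\xi-P_Vx^*\|^2+\eta^2$. These bounds and (5) give

$$\langle D,\Delta z\rangle\ge\tfrac\theta4\|\Delta z\|^2-ce^2,\qquad\|D\|^2\le c_1(\|\Delta z\|^2+e^2),$$

where we may take $c_1\ge\theta^2$. Now (6) holds with $\gamma=\theta/(4c_1)$ and $\vartheta=1-\theta^2/(16c_1)$. □

**Theorem 1.** Let $k=0$. For every problem in $\mathcal P$ and every $z_0$, the sequence generated by Algorithm 1 with $\xi=0$ and $\eta_n=2^{-n}$ converges $R$-linearly to $z^*$. In particular, $x_n\to x^*$, and the solution in (H2) is unique.

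*Proof.* Here $V=\{0\}$, so (6) reads $\|z_{n+1}-z^*\|^2\le\vartheta\|z_n-z^*\|^2+c4^{-n}$. The iterates do not depend on the choice of $x^*$, which gives uniqueness. □

**Theorem 2.** Let $k<\infty$. On every problem in $\mathcal P$, Algorithm 2 finds an $\varepsilon$-solution with $O(\log(1/\varepsilon))$ queries if $k=0$, and with $O(\varepsilon^{-k})$ queries if $k\ge1$. With the selection rule given below, its outputs converge strongly to a solution.

*Proof.* By (H2), $\|z^*\|\le c$. If a cube $B$ of level $j$ contains $P_Vx^*$, then (6) gives

$$\|z_B-z^*\|^2\le\tfrac18\|z_{B'}-z^*\|^2+c4^{-j}.$$

By induction, $\|z_B-z^*\|\le c2^{-j}$ for these cubes.

For any cube, put $\zeta=p-a_1u$ and $\zeta'=q-a_2y$. Say that $B$ *passes* if

$$\|\zeta\|<a_1r,\qquad\|\zeta'\|<a_2s,\tag{8}$$

$$\max\{\|f(u)+\zeta\|,\ \|g(y)+\zeta'\|,\ \|Au-y\|,\ \|u-x\|,\ \|z_B-z_{B'}\|\}\le c_22^{-j}.\tag{9}$$

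If $B$ contains $P_Vx^*$, then (5) gives $\|\zeta+f(x^*)\|+\|\zeta'+g(Ax^*)\|\le c2^{-j}$. Since $a_i>m_i$, we can choose $c_2$ and $j_0\ge1$, depending only on the class, so that all such cubes of level $j\ge j_0$ pass.

Conversely, (8) implies $d_C(p/a_1)<r$ and $d_Q(q/a_2)<s$. The projections are then exact, so $\zeta\in N_C(u)$ and $\zeta'\in N_Q(y)$. Thus any passing cube gives a $c_22^{-j}$-solution. Reaching level $j$ costs $O(\sum_{i\le j}2^{ik})$ queries, which proves the bounds.

Order each level so that children of earlier cubes come first. Call a cube of level $j\ge j_0$ *good* if it passes and so do all its ancestors of level at least $j_0$. At level $j$, return $u_{B_j}$, where $B_j$ is the first good cube.

The parent of $B_{j+1}$ is good, so it does not precede $B_j$. For fixed $i\ge j_0$, the level-$i$ ancestor of $B_j$ is therefore nondecreasing in $j$, and hence eventually constant. By (9), $\|z_{B_j}-z_{B_{j'}}\|\le2c_22^{-i}$ for all large $j,j'$. So the states converge; let $\bar x$ be the first component of their limit.

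Along the cubes $B_j$, (9) gives $u\to\bar x$, $y\to A\bar x$, $\zeta\to-f(\bar x)$ and $\zeta'\to-g(A\bar x)$. Passing to the limit in (1), for $C$ and for $Q$, gives (2a,b). □

We turn to the converse. The index says only that each combination of the two inequalities has $k$ bad directions. The next two lemmas produce $k$ directions that are bad for both at once.

**Lemma 3.** Let $F_0,F_1$ be bounded quadratic forms on a real Hilbert space, and let $1\le j<\infty$. Suppose that each $F_\tau=(1-\tau)F_0+\tau F_1$, $\tau\in[0,1]$, is negative definite on some $j$-dimensional subspace. Then $F_0$ and $F_1$ are both negative definite on one $j$-dimensional subspace.

*Proof.* By compactness, finitely many subspaces serve for all $\tau$, so we may work in $\mathbb R^d$. Adding small positive definite forms to $F_0,F_1$ preserves the hypothesis and strengthens the conclusion. We may therefore assume that their matrices $G_0,G_1$ are invertible and that $G_0^{-1}G_1$ has distinct eigenvalues, since this excludes only a proper algebraic set of pairs.

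Eigenvectors $w,w'$ with different eigenvalues satisfy $w^TG_0w'=w^TG_1w'=0$. Hence $\mathbb R^d$ is a direct sum of lines and planes that are mutually orthogonal for both forms.

Consider a plane $\{\operatorname{Re}(\zeta w):\zeta\in\mathbb C\}$, with eigenvalue $\lambda\notin\mathbb R$. Here $\omega=w^TG_0w\ne0$ and

$$F_\tau(\operatorname{Re}(\zeta w))=\tfrac12\operatorname{Re}\big((1-\tau+\tau\lambda)\omega\zeta^2\big).$$

So each $F_\tau$ has exactly one negative direction in the plane. Also $(F_0,F_1)$ takes every value in $\mathbb R^2$ there, so the plane contains a vector on which both forms are negative.

On a line, the two forms have nonzero coefficients $(\alpha_i,\beta_i)$. If these have opposite signs, $F_\tau$ changes sign at the point $\tau_i$ with $\tau_i/(1-\tau_i)=|\alpha_i/\beta_i|$, and these points are distinct. Call such a line *falling* if $\alpha_i>0$ and *rising* otherwise. List these lines in order of increasing $\tau_i$.

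Suppose that a falling line $i$ is immediately followed by a rising line $l$. Since $\tau_i<\tau_l$, there is $X$ with $\beta_l/|\beta_i|<X<|\alpha_l|/\alpha_i$. Both forms are then negative at the vector with coordinates $(\sqrt X,1)$ in these two lines.

Away from the sign changes, this pair contributes two negative directions for $\tau\in(\tau_i,\tau_l)$ and one elsewhere. No other line changes sign in $[\tau_i,\tau_l]$. Deleting the pair therefore lowers by exactly one the minimum number of negative directions, taken over $\tau$ away from the sign changes. Repeat until all remaining rising lines precede all remaining falling ones. At some $\tau$, none of the remaining rising or falling lines is negative.

It follows that the planes, the deleted pairs, and the lines with two negative coefficients number at least $j$ in total. Take from each a vector on which both forms are negative. These vectors are orthogonal for both forms, and any $j$ of them span the required subspace. □

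**Lemma 4.** Let $A$ have closed range, let $(m_1,m_2)$ be regular, and let $1\le k\le\infty$. There are $\delta>0$ and a closed subspace $E_0\subseteq H_1$ of dimension $k$ on which

$$\langle M_1v,v\rangle\le(m_1-\delta)\|v\|^2,\qquad\langle M_2Av,Av\rangle\le(m_2-\delta)\|Av\|^2.\tag{10}$$

*Proof.* Choose $\delta>0$ with $k(m_1-3\delta,m_2-3\delta)=k$, and put

$$\Phi_1(v)=\langle M_1v,v\rangle-(m_1-3\delta)\|v\|^2,\qquad\Phi_2(v)=\langle M_2Av,Av\rangle-(m_2-3\delta)\|Av\|^2.$$

Let $j\le k$ be finite. By the spectral theorem, subtracting any positive multiple of $\|v\|^2$ from $\Phi_1+t\Phi_2$ makes it negative definite on a $j$-dimensional subspace. The same holds for $\Phi_2=\lim_{t\to\infty}(\Phi_1/t+\Phi_2)$. For any $\nu\in(0,1)$, Lemma 3 therefore gives a $j$-dimensional space $W$ on which

$$\Phi_1(v)\le\delta\|v\|^2,\qquad\Phi_2(v)\le\delta\nu^{2j}\|v\|^2.$$

One of the intervals $(\nu^{i+1},\nu^i]$, $0\le i\le j$, contains no singular value of $A|_W$. So $W$ splits orthogonally as $W'\oplus W''$, with $\|Av'\|\le\nu\|v'\|$ on $W'$ and $\|Av''\|\ge\nu^j\|v''\|$ on $W''$. Define $U(v'+v'')=P_{\ker A}v'+v''$.

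Since the range is closed, $\|Uv-v\|\le c\|Av'\|\le c\nu\|v\|$. For small $\nu$, the map $U$ is therefore injective and $\Phi_1(Uv)\le2\delta\|Uv\|^2$. Moreover $AUv=Av''$, so

$$\Phi_2(Uv)=\Phi_2(v'')\le\delta\|AUv\|^2.$$

Thus (10) holds on $UW$. This settles the case $k<\infty$.

If $k=\infty$, we have such subspaces of every finite dimension, with the same $\delta$. We can therefore choose unit vectors inductively, each satisfying (10) and orthogonal to its predecessors for the forms of $I$, $M_1$, $A^*A$ and $A^*M_2A$. Let $E_0$ be their closed span. □

Next we bend this subspace so that it lies on a sphere and its image lies on another sphere.

**Lemma 5.** Let $A$ have closed range and let $E_0\subseteq H_1$ be a closed subspace. There are a closed subspace $E\subseteq E_0$ and vectors $b_1,b_2\in E^\perp$ with $\|b_1\|=\|Ab_2\|=1$ for which the spheres

$$C=\{x:\|x+rb_1\|=r\},\qquad Q=\{y:\|y+sAb_2\|=s\}$$

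have the following property. For each $\eta>0$, there are $\rho_0>0$ and an $\eta$-Lipschitz map $\Gamma:E\to E^\perp$ with $\Gamma(0)=0$ such that, whenever $\|v\|,\|v'\|\le\rho_0$,

$$v+\Gamma(v)\in C,\qquad A(v+\Gamma(v))\in Q,\qquad\|A\Gamma(v)-A\Gamma(v')\|\le\eta\|Av-Av'\|.\tag{11}$$

We have $\dim E=\dim E_0$ if $\dim E_0=\infty$, if $A$ is injective, or if $A$ has infinite-dimensional kernel and range. In all cases $\dim E\ge\dim E_0-1$.

*Proof.* Besides the stated conditions on $b_1,b_2$, we arrange that $Ab_2\perp AE+\mathbb RAb_1$, and that $Ab_1=0$ unless $A$ is injective. The vectors are normalized after they are chosen.

- If $\dim E_0=\infty$, first choose $b_1,b_2$ that work for $E=\{0\}$. Then let $E$ be the part of $E_0$ orthogonal to $b_1$, $b_2$ and $A^*Ab_2$.
- If $E_0$ has finite dimension and $A$ has finite rank, let $b_2$ be an eigenvector of $A^*A$ with nonzero eigenvalue. Take $E=E_0\cap b_2^\perp$ and $b_1\in\ker A\cap E^\perp$.
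- Let $E_0$ have finite dimension and $A$ infinite rank. If $0<\dim\ker A<\infty$, pick $b_1\in\ker A$ and put $E=E_0\cap b_1^\perp$; otherwise put $E=E_0$. Choose $b_2\in(\ker A)^\perp$ orthogonal to $E+A^*AE$. If $b_1$ is not yet chosen, take it orthogonal to $E+\mathbb RA^*Ab_2$, and in $\ker A$ when $A$ is not injective.

For $x=v+\tau_1b_1+\tau_2b_2$ with $v\in E$, the conditions $x\in C$ and $Ax\in Q$ read

$$\|x\|^2+2r(\tau_1+\tau_2\langle b_1,b_2\rangle)=0,\qquad\|Ax\|^2+2s\tau_2=0.$$

At the origin, the derivative in $(\tau_1,\tau_2)$ is invertible and the derivative in $v$ vanishes. The implicit function theorem gives a $C^1$ solution $\Gamma(v)=\tau_1b_1+\tau_2b_2$ with $\Gamma'(0)=0$. Its Lipschitz constant on the ball of radius $\rho_0$ tends to zero with $\rho_0$. Extend it to $E$ by composing with the projection onto that ball.

If $A$ is injective, it is bounded below, and the last part of (11) follows for small $\rho_0$. Otherwise it follows from the explicit formula $A\Gamma(v)=\big(\sqrt{s^2-\|Av\|^2}-s\big)Ab_2$. □

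The following lemma encodes the zeros of a Lipschitz function as the solutions of an SNVIP.

**Lemma 6.** Let $E\ne\{0\}$, $C$ and $Q$ be as in Lemma 5, and suppose that (10) holds on $E$. There are $\rho,\ell,L_0>0$, a map $\Gamma$ as in Lemma 5 and a mapping $g$ with the following property. For every $1$-Lipschitz $\varphi:E\to[0,1]$ whose zeros lie in $\{\|v\|\le\rho/2\}$, there is a mapping $f_\varphi$ such that

(i) $(f_\varphi,g,C,Q)$ satisfies (H1) for $L\ge L_0$;

(ii) the solutions of (2a) are exactly the points $v+\Gamma(v)$ with $\varphi(v)=0$, and each of them also satisfies (2b) and the bounds in (H2);

(iii) $\operatorname{dist}(0,f_\varphi(x)+N_C(x))\ge\ell\varphi(P_Ex)$ for all $x\in C$;

(iv) $f_\varphi(x)$ is a fixed continuous function of $x$ and $\varphi(P_Ex)$.

*Proof.* Put $K=\|M_1\|+\delta/2+(2\|M_1\|+1)^2/(2\delta)$. Apply Lemma 5 with a small $\eta\le\min\{1,1/K\}$, and let $\Sigma=\{v+\Gamma(v):\|v\|\le\rho_0\}$.

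*The mapping $g$.* By (10) and (11), if $\eta$ is small enough, every difference $h$ of two points of $A\Sigma$ satisfies $\langle M_2h,h\rangle\le(m_2-\delta/2)\|h\|^2$. Define $g(y)=m_2(y+sAb_2)$ on $A\Sigma$. Then $g-M_2$ is strongly monotone and Lipschitz there, so Lemma 1 extends $g$ to an $M_2$-monotone Lipschitz mapping on $H_2$. Each $y\in A\Sigma$ solves (2b), with $\|g(y)\|=m_2s$.

*A mapping with no rotational component.* Write $\tilde x=x+rb_1$ and

$$T(x)=P_{E^\perp}x-\Gamma(P_Ex).$$

The map $T$ is $2$-Lipschitz, takes values in $E^\perp$, and vanishes exactly on the graph of $\Gamma$. Put $F(x)=m_1\tilde x+KT(x)$. If $h=x-x'=v+w$ with $v\in E$ and $w\in E^\perp$, then (10) gives

$$\begin{aligned}\langle F(x)-F(x')-M_1h,h\rangle&\ge\delta\|v\|^2-(2\|M_1\|+1)\|v\|\|w\|+(K-\|M_1\|)\|w\|^2\\&\ge\tfrac\delta2\|h\|^2.\end{aligned}\tag{12}$$

Choose an orthogonal operator $J=-J^*$ on $H_1$ with $Jb_1\in E$. It is obtained by completing $b_1$ and a unit vector of $E$ to an orthonormal basis and rotating consecutive pairs. On $C$ define

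$$\chi(x)=Kr^{-2}\langle T(x),J\tilde x\rangle J\tilde x .$$

Since $T(x)\perp Jb_1$, we have $\langle T(x),J\tilde x\rangle=\langle T(x),Jx\rangle$. Using $\|T(x)\|\le2\|x\|$ and $\|x\|\le2r$, we obtain

$$\|\chi(x)-\chi(x')\|\le c_0(\|x\|+\|x'\|)\|x-x'\|,\qquad c_0=6K/r.\tag{13}$$

Let $\rho=\min\{R,\rho_0,\delta/(8c_0)\}$ and $\Lambda(x)=2c_0\max\{\|x\|-\rho,0\}$. For points of the sphere $C$,

$$\langle\Lambda(x)\tilde x-\Lambda(x')\tilde x',x-x'\rangle=\tfrac12(\Lambda(x)+\Lambda(x'))\|x-x'\|^2.\tag{14}$$

The factor $\frac12(\Lambda(x)+\Lambda(x'))$ is at least $c_0(\|x\|+\|x'\|)-\delta/4$. By (12)–(14), the Lipschitz mapping

$$f_0(x)=F(x)-\chi(x)+\Lambda(x)\tilde x$$

is $(M_1+\frac\delta4I)$-monotone on $C$. Lemma 1 extends it to an $(M_1+\frac\delta8I)$-monotone Lipschitz mapping on $H_1$. By construction, $\langle f_0(x),J\tilde x\rangle=0$ on $C$, and $f_0(x)=m_1\tilde x$ when $x\in\Sigma$ and $\|x\|\le\rho$.

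*The perturbation.* Let $\pi$ be the projection onto the ball of radius $r$ about $0$. Put

$$\psi(x)=\min\{1,\varphi(P_Ex)+\|T(x)\|\},\qquad f_\varphi(x)=f_0(x)+\frac\ell r\psi(x)J\pi(\tilde x).\tag{15}$$

The function $\psi$ is $3$-Lipschitz. Choose $\ell$ with $\ell(3r+1)/r\le\delta/8$. The added term is then $\delta/8$-Lipschitz, so (i) holds, and (iv) is clear.

For $x\in C$, the unit vector $J\tilde x/r$ is orthogonal to $N_C(x)=\mathbb R\tilde x$, and $\langle f_\varphi(x),J\tilde x/r\rangle=\ell\psi(x)$. This proves (iii) and shows that every solution of (2a) has $\psi(x)=0$.

Conversely, $\psi(x)=0$ means that $x=v+\Gamma(v)$ with $\varphi(v)=0$. Then $x\in\Sigma$, $\|x\|\le\rho$ and $f_\varphi(x)=m_1\tilde x$. This proves (ii). □

In what follows, $\Pi_C$ and $\Pi_Q$ are the radial projections onto these spheres, with a fixed value at the center. Only queries to $f$ can then reveal anything about $\varphi$.

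**Theorem 3.** Let $A$ have closed range, let $(m_1,m_2)$ be regular, and let $k\ge1$. There are $L_0,\varepsilon_0,c>0$ such that the following holds for $L\ge L_0$ and $\varepsilon\le\varepsilon_0$. Suppose that a method makes at most $n$ queries to $f$ and, on every problem in $\mathcal P$, returns an $\varepsilon$-solution with probability at least $1/2$.

(a) If $k<\infty$, and $A$ is injective or has infinite-dimensional kernel and range, then $n\ge c\varepsilon^{-k}$.

(b) If $2\le k<\infty$, then $n\ge c\varepsilon^{-(k-1)}$ for every such $A$ of closed range.

(c) If $k=\infty$, no finite $n$ is possible.

*Proof.* Lemmas 4–6 give a space $E$ whose dimension $j$ is $k$ in cases (a) and (c), and at least $k-1$ in case (b). Put $h=2\varepsilon/\ell$, and take $\varepsilon_0$ so small that $h\le\min\{1,\rho/4\}$.

Choose points $w_1,\dots,w_N\in E$ of norm at most $\rho/2$, with mutual distances at least $2h$. If $j<\infty$, comparison of volumes allows $N\ge(\rho/(4h))^j$. If $j=\infty$, then $N$ can be arbitrarily large. Each function

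$$\varphi_i(v)=\min\{h,\|v-w_i\|\}$$

defines a problem in $\mathcal P$. It equals $h$ outside the open ball of radius $h$ about $w_i$, and these balls are disjoint.

Fix the seed and run the method with $\varphi\equiv h$, stopping it if it attempts more than $n$ queries to $f$. The projections onto $E$ of these queries and of the output $u$ meet at most $n+1$ of the balls. For every other $i$, the run with $\varphi_i$ is identical, by (iv). It fails, since by (iii) the residual at $u$ is at least $\ell h=2\varepsilon$. Averaging over $i$ and the seed gives $(n+1)/N\ge1/2$, and all three statements follow. □

Part (c) excludes a uniform bound on the work. It does not exclude convergence without a rate, since a method can query a dense set. The next theorem does exclude it.

**Theorem 4.** Let $A$ have closed range, let $(m_1,m_2)$ be regular, let $k=\infty$, and let $L$ be large enough. For every method there is a problem in $\mathcal P$ with exactly one solution such that, with probability one, the iterates do not converge weakly to that solution. The same holds for any sequence obtained from the iterates of methods by repeatedly taking weak or strong limits.

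*Proof.* Apply Lemmas 4–6, and let $e_1,e_2,\dots$ be orthonormal in $E$. For a finite or infinite sequence $\mathbf n=(n_1,n_2,\dots)$ of positive integers, put

$$v_{\mathbf n}=\frac\rho2\sum_i4^{-i}e_{n_i}.$$

If $\mathbf n$ and $\mathbf n'$ first differ in their $i$th entries, then

$$\|v_{\mathbf n}-v_{\mathbf n'}\|\ge\frac\rho2\,4^{-i}\Big(\sqrt2-\frac23\Big).\tag{16}$$

A *tree* is a nonempty set $\mathcal T$ of finite sequences that is closed under taking initial segments. A *branch* is an infinite sequence whose initial segments all lie in $\mathcal T$. The trees form a Polish space under pointwise convergence of indicator functions. Writing $|\mathbf n|$ for length, define

$$\varphi_{\mathcal T}(v)=\min\Big\{1,\ \inf_{\mathbf n\in\mathcal T}\big(\|v-v_{\mathbf n}\|+4^{-|\mathbf n|}\big)\Big\}.$$

This function is $1$-Lipschitz in $v$ and jointly Borel in $(\mathcal T,v)$. It vanishes at $v$ exactly when $v$ is a limit of points $v_{\mathbf n}$ with $\mathbf n\in\mathcal T$ and $|\mathbf n|\to\infty$. By (16), each entry of these sequences is eventually constant. So the zeros are precisely the distinct points $v_{\mathbf n}$ with $\mathbf n$ a branch. By Lemma 6, the solutions of the problem defined by $\varphi_{\mathcal T}$ correspond bijectively to the branches of $\mathcal T$, and the problem lies in $\mathcal P$ whenever there is a branch.

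Run the method on all these problems, solvable or not. By (iv), each iterate is a Borel function of $\mathcal T$ and the seed. This remains true after taking limits, if a missing limit is given the value $0$. Weak convergence is a Borel condition in a separable Hilbert space, and a point is a solution exactly when the function $\psi$ in (15) vanishes there. Hence

$$\mathcal B=\{\mathcal T:\text{with positive probability, the iterates converge weakly to a solution}\}$$

is Borel. It contains no tree without branches. If the theorem were false, it would contain every tree with exactly one branch. Becker's theorem says that no such Borel set exists; we recall the argument.

Let $D\subseteq\{0,1\}^{\mathbb N}$ be nonempty and Borel. It is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection [12, Theorem 13.7]. The graph of this injection is closed, so it is the set of branches of a tree of pairs of sequences. Taking sections gives a continuous map $a\mapsto\mathcal T(a)$ such that $\mathcal T(a)$ has exactly one branch if $a\in D$, and none otherwise.

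Thus $D$ is a continuous preimage of $\mathcal B$. All Borel subsets of $\{0,1\}^{\mathbb N}$ would then lie in one level of the Borel hierarchy. This is false [12, Theorem 22.4]. □

For the strongly monotone mappings considered in [2], the critical values can be decided as well.

**Theorem 5.** Let $A$ have closed range, let $M_1=\alpha I$ and $M_2=\sigma I$ with $\alpha,\sigma>0$, and let $L>\max\{\alpha,\sigma\}$. There is a method that converges to a solution of every problem in $\mathcal P$ if and only if

$$m_1<\alpha,\qquad\text{or}\qquad m_2<\sigma\ \text{ and }\ \dim\ker A<\infty.\tag{17}$$

When (17) holds, the method can be taken deterministic and strongly convergent. When it fails, the conclusion of Theorem 4 holds.

*Proof.* If $m_1<\alpha$, then $k=0$. If $m_2<\sigma$, then $S_t$ is coercive on $(\ker A)^\perp$ for large $t$, so $k\le\dim\ker A$. Hence Theorem 2 applies under (17).

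Suppose that (17) fails, so that $m_1\ge\alpha$. Apply Lemma 5 with $\eta=1$, as follows.

- If $m_2\ge\sigma$, take $E_0=H_1$ and $g(y)=\sigma(y+sAb_2)$.
- Otherwise $\ker A$ is infinite-dimensional. Take $E_0=\ker A$ and $g(y)=\sigma y$. By (11), $A(v+\Gamma(v))=0$.

In both cases $\dim E=\infty$, and for $\|v\|\le\rho_0$ the point $A(v+\Gamma(v))$ solves (2b) with $\|g\|\le m_2s$.

Let $\rho=\min\{R,\rho_0\}$. Define $\tilde x$, $T$, $J$ and $\psi$ as in the proof of Lemma 6, with $\varphi=\varphi_{\mathcal T}$. On $C$ put

$$G(x)=(9r+2)\psi(x)^2\tilde x+\psi(x)^3J\tilde x .$$

Write $\psi=\psi(x)$, $\psi'=\psi(x')$ and $h=x-x'$. We have $|\psi^3-\psi'^3|\le\frac92(\psi^2+\psi'^2)\|h\|$. Using the identity (14) and the skewness of $J$, we obtain

$$\langle G(x)-G(x'),h\rangle\ge(\psi^2+\psi'^2)\|h\|^2,\qquad\|G(x)-G(x')\|\le c(\psi+\psi')\|h\|.$$

So Lemma 1 extends $G$ to $H_1$, with a constant $K$ independent of $\mathcal T$.

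The extension can be made Borel in $\mathcal T$. Extend $G-KI$ one point at a time along a dense sequence, always choosing the admissible value of least norm. The admissible values form a nonempty intersection of countably many closed balls $B_i$ with fixed radii. Its point of least norm is the strong limit, as $n\to\infty$, of the minimizers of

$$\|w\|^2+n\sum_{i\le n}d_{B_i}(w)^2.$$

These minimizers depend continuously on the centers, which proves the claim.

Now put $f(x)=\alpha\tilde x+\frac{L-\alpha}{2K}G(x)$. This mapping is $\alpha$-strongly monotone and $L$-Lipschitz. On $C$, the quantity $\langle f(x),J\tilde x\rangle$ vanishes only if $\psi(x)=0$. In that case $f(x)=\alpha\tilde x$, which is normal to $C$ and has norm $\alpha r\le m_1r$. The solutions are thus again the zeros of $\psi$, and they satisfy (H2). The proof of Theorem 4 now applies unchanged. □

**Remark 1.** (1) Two unsolvable inequalities can form an easy split problem. Take $H_1=H_2=\ell^2\oplus\ell^2$, $A=I$, $M_1=4I\oplus I$, $M_2=I\oplus4I$ and $m_1=m_2=2$. Then $S_t=I$ for $t=1$, so Theorem 1 gives global linear convergence. If $M_2$ is replaced by $0$, the index becomes infinite and the pair $(2,2)$ is regular. By Theorem 4 and Lemma 6(ii), for large $L$ no method solves all the inequalities (2a) with these bounds on their own. By symmetry, the same is true of (2b).

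(2) The proof in [2] uses a step size $\varrho$, a radius $r'<r$ and a Lipschitz constant $L\ge\alpha$ such that

$$\varrho\|f(x^*)\|<r',\qquad\sqrt{1-2\varrho\alpha+\varrho^2L^2}<1-r'/r.$$

The square root is at least $1-\varrho\alpha$, so these conditions force $\|f(x^*)\|<\alpha r$. That situation is the case of Theorem 1 in which the index vanishes already at $t=0$.

(3) Some cases are not settled here. For general operator moduli, we do not determine the complexity at irregular pairs or for small Lipschitz bounds. The negative results do not cover operators without closed range. When $A$ has finite rank or a nonzero finite-dimensional kernel, Theorems 2 and 3 leave a gap of one in the exponent.
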